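# Where does the Lasso contrast peak? Cusps, plateaus and displaced maxima in high-dimensional data segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the change point estimator that maximises the distance between the Lasso estimators from two adjacent moving windows, which is the first stage of the MOSEG methodology of Cho and Owens. Its known error bound grows with the bandwidth. We show that whether this growth is real depends on how the support of the regression parameter changes. If the support is kept and the coefficients change by bounded factors, the estimator already attains the rate previously proved only after refinement, under the same separation rate and serial dependence. If variables enter or leave, the detector can peak at the wrong place, so that the known bound is attained. It can also be flat, in which case the estimator follows the arcsine law. Both failures occur for every order-invariant local estimator with the strong oracle property. Finally, we give a detector, computed from the same two Lasso estimators, that needs no refinement for any change of support, and we derive the limit distribution of its maximiser.

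## 1 Introduction

Moving window procedures fit a model on either side of each time point and declare a change where the two fits disagree most. For a shift of size $\delta$ in a univariate mean, this locates the change at the rate $O_P(\delta^{-2})$, which does not involve the window length (Eichinger and Kirch, 2018). In high-dimensional regression the local fits are usually sparse, and a sparse estimator is built to ignore weak evidence. This paper examines what that does to the location of the maximum.

We observe $(Y_t,x_t)\in\mathbb R\times\mathbb R^p$, $t=1,\dots,n$, with

$$
Y_t=\begin{cases}x_t^\top\beta_0+\varepsilon_t,& t\le\theta,\\ x_t^\top\beta_1+\varepsilon_t,& t>\theta.\end{cases}\tag{1}
$$

Write $d=\beta_1-\beta_0\ne0$, $\delta=|d|_2$, $S_j=\operatorname{supp}(\beta_j)$ and $\mathfrak s=\max(|S_0|,|S_1|)$. For a bandwidth $G$ and a penalty $\lambda$, Cho and Owens (2022) introduce the detector

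$$
T_k=\sqrt{\frac G2}\,\big|\hat\beta_{k,k+G}-\hat\beta_{k-G,k}\big|_2,\qquad 
\hat\beta_{k,k+G}\in\arg\min_b\sum_{t=k+1}^{k+G}(Y_t-x_t^\top b)^2+\lambda\sqrt G\,|b|_1,\tag{2}
$$

which we call the *Lasso contrast*. Let $\tilde\theta$ be any maximiser of $T_k$ over $G\le k\le n-G$. This is the Stage 1 estimator of their method MOSEG on the finest grid. They prove that $|\tilde\theta-\theta|\lesssim H$, where

$$
H=\lambda\sqrt{\mathfrak sG}/\delta .
$$

They then add a second stage, whose error under Gaussianity is $O(\mathfrak s\log(p\vee n)/\delta^2)$. In their simulations, however, Stage 1 is already accurate: at the two largest change sizes in their Table B.1, its mean error on the finest grid is below three observations. So does the Lasso contrast peak at the change point, and is the second stage needed?

To our knowledge this has not been investigated. In fixed dimensions, Kirch and Reckruehm (2022) obtain localisation rates for score-type moving sums, but for contrasts of local estimators their Theorem 3.2 only bounds the error by $G$. In high dimensions, the sharpest rates come from refinement steps (Rinaldo et al., 2021; Xu et al., 2024) or from detectors that use no Lasso fits (Cho, Kley and Li, 2024; Cho and Li, 2025). We obtain the following results.

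(i) **Displaced maxima.** The detector follows a deterministic profile whose maximum need not be at $\theta$. An arbitrarily weak, fixed correlation between regressors can move it by a constant multiple of $H$. The Stage 1 bound is therefore sharp in $\lambda$, $\mathfrak s$, $G$ and $\delta$ simultaneously.

(ii) **Cusps.** If the support is kept and the coefficients change by bounded factors, Stage 1 alone attains the Stage 2 rate. This covers every simulation model with a change point in Cho and Owens (2022). If the profile has a cusp at $\theta$ and the signal is stronger, the error is $O_P(\delta^{-2})$, with an explicit limit distribution.

(iii) **Plateaus.** If uncorrelated variables enter and nothing else changes, $\tilde\theta$ follows the arcsine law on an explicit interval after $\theta$. This yields a counterexample, for small values of a tuning parameter, to the stated consistency theorem for the multiscale version of MOSEG. Removing the shrinkage bias removes neither the plateau nor the displacement.

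(iv) **Localisation in one stage.** The information missing from the Lasso estimators is held by their subgradients. A detector that includes them attains the Stage 2 rate for all sparse $\beta_0$ and $\beta_1$, and the rate $O_P(\delta^{-2})$ under the signal condition of Xu et al. (2024).

Section 2 gives finite-sample results and Section 3 gives limit distributions. Section 4 introduces the modified detector. Appendix A compares the results with earlier work, and Appendix B contains the proofs. We treat one change point for ease of notation. If there are several, at least $2G$ apart, the results apply to the maximiser within distance $G$ of each.

**Notation.** We put

$$
\ell=\log(p\vee n),\qquad \mu=\frac{\lambda}{2\sqrt G},\qquad \psi=\frac HG=\frac{\sqrt{\mathfrak s}\,\lambda}{\delta\sqrt G},\qquad v=\frac d\delta .
$$

Let $\Sigma=\mathsf{Cov}(x_t)$ and $|a|_\Sigma^2=a^\top\Sigma a$. For an index set $A$, $\Omega_A$ is the $p\times p$ matrix equal to $(\Sigma_{AA})^{-1}$ on $A\times A$ and zero elsewhere. We write $B$ for a two-sided standard Brownian motion. The constants $c,C>0$ may change between occurrences and depend only on the model constants in the assumptions.

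## 2 The Lasso contrast

### 2.1 The noiseless profile

**Assumption 1.** The vector $Z_t=(x_t^\top,\varepsilon_t)^\top$ satisfies $Z_t=\sum_{l\ge0}\Phi_l\xi_{t-l}$ with $\sum_l\|\Phi_l\|_{\rm op}\le\Xi$. The entries of all the $\xi_t$ are independent, with mean zero, variance one and sub-Gaussian norm at most $C_\xi$. Also $\mathsf E(x_t\varepsilon_t)=0$, and the eigenvalues of $\Sigma$ lie in $[\omega,\bar\omega]\subset(0,\infty)$.

**Assumption 2.** We have $\delta\le C_\delta$, $2G\le\min(\theta,n-\theta)$, $\lambda\ge C_\lambda\sqrt\ell$ and $\psi\le c_0$, for a large enough $C_\lambda\ge1$ and a small enough $c_0>0$.

Assumption 1 includes the Gaussian linear processes of Cho and Owens (2022). When $\lambda\asymp\sqrt\ell$, the condition $\psi\le c_0$ is their separation rate $\delta^2G\gtrsim\mathfrak s\ell$.

Their analysis compares $T_k$ with a triangle centred at $\theta$. To see the top of the triangle, we keep the penalty in the comparison. Define the noiseless Lasso and its subgradient by

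$$
b(\beta)=\arg\min_b\ \tfrac12|b-\beta|_\Sigma^2+\mu|b|_1,\qquad z(\beta)=\Sigma\{\beta-b(\beta)\}/\mu .
$$

The *profile* is

$$
F(u)=\begin{cases}|b(\beta_1)-b(\beta_0+ud)|_2,&0\le u\le1,\\ |b(\beta_1+ud)-b(\beta_0)|_2,&-1\le u\le0,\\ 0,&|u|>1.\end{cases}
$$

**Theorem 1.** Under Assumptions 1 and 2, there is an event $\mathcal E$ with $\mathsf P(\mathcal E)\ge1-C/n$ on which

$$
\max_{G\le k\le n-G}\Big|T_k-\sqrt{\tfrac G2}\,F\Big(\frac{k-\theta}G\Big)\Big|\le C\sqrt{\mathfrak s+\log n}.
$$

The corresponding bound for the triangle is of order $\sqrt{\mathfrak s}\lambda$. Theorem 1 adapts an idea of van de Geer (2018), who compares the Lasso with its noiseless version, to dependent data and to windows that straddle a change.

### 2.2 Displaced maxima

**Theorem 2.** Under Assumptions 1 and 2, the following hold on $\mathcal E$.

(i) We have $|\tilde\theta-\theta|\le CH$. If $\max_uF(u)\ge F(0)+\gamma\psi\delta$ and $\lambda\ge C\sqrt\ell/\gamma$ for some $\gamma>0$, then also $|\tilde\theta-\theta|\ge c\gamma H$.

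(ii) Fix $\varrho\in(0,1)$ and let $\mathfrak s$ be even. Let $\Sigma$ be block diagonal, with $\mathfrak s/2$ blocks $\left(\begin{smallmatrix}1&\varrho\\ \varrho&1\end{smallmatrix}\right)$ followed by an identity matrix. For some $a>0$, let $\beta_0=a(1,0)$ and $\beta_1=a(1-\varrho/2,\,1)$ on each of these blocks, and let both vanish elsewhere. Then, with $C$ depending on $\varrho$,

$$
\Big|\frac{\tilde\theta-\theta}{H}-c_\varrho\Big|\le C\sqrt{\frac{\mathfrak s+\log n}{\mathfrak s\lambda^2}},\qquad c_\varrho=\frac{\sqrt{4+\varrho^2}}{4\sqrt2\,(1+\varrho)} .
$$

The upper bound in (i) is that of Cho and Owens (2022). Part (ii) shows that it is attained once $\lambda$ is a large enough multiple of $\sqrt\ell$. Moreover, $(\tilde\theta-\theta)/H\to c_\varrho$ in probability if $n,\mathfrak s\to\infty$. The estimator is systematically late, and a longer window makes it later.

The cause is omitted variable bias. When the left window first crosses $\theta$, the Lasso does not yet select the new variables, and it credits their effect to the correlated variables already in the model. This moves the left fit *away* from the right fit, so the contrast keeps rising until the new variables are selected.

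### 2.3 Changes that keep the support

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that for some $M\ge1$ with $M\psi\le c_0$,

$$
|d_i|\le M\min(|\beta_{0,i}|,|\beta_{1,i}|)\quad\text{for all }i.\tag{3}
$$

Then $\delta^2|\tilde\theta-\theta|\le C\mathfrak s\ell$ on $\mathcal E$.

Condition (3) holds for some $M$ exactly when $S_0=S_1$. It allows sign changes and arbitrarily small coefficients, and the Lasso need not select the correct variables. For bounded $M$, Theorem 3 gives the Stage 2 guarantee under the same separation rate, without Stage 2. Every change simulated by Cho and Owens (2022) multiplies the parameter by a scalar and satisfies (3) with $M\le3$, which accounts for the good performance of Stage 1 there.

## 3 Limit distributions

In this section $n\to\infty$, and all quantities not declared constant may vary with $n$.

**Assumption 3.** The $x_t$ are i.i.d. $\mathcal N(0,\Sigma)$ and, independently, the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed. Also $\mathfrak s^2\ell^2\lambda^2=o(\delta^2G)$.

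For $\lambda\asymp\sqrt\ell$ this reads $\delta^2G\gg\mathfrak s^2\ell^3$. It is the condition under which Xu et al. (2024) derive the limit distribution of a refined estimator, with $G$ in place of the spacing.

### 3.1 Cusps

Call $\beta$ *$\gamma$-regular* if every coordinate satisfies either $|b_i(\beta)|\ge\gamma\mu$ or $|z_i(\beta)|\le1-\gamma$.

**Assumption 4.** We have $\lambda^2/\ell\to\infty$. For a constant $\gamma>0$, the vectors $\beta_0+ud$ and $\beta_1-ud$ are $\gamma$-regular for all $0\le u\le\gamma\psi$.

For bounded $\mathfrak s$, it is enough that $\beta_0$ and $\beta_1$ are regular, after decreasing $\gamma$. For $\Sigma=I$, it is enough that the non-zero coefficients have modulus at least $2\mu$ and that $|d|_\infty\lesssim\delta/\sqrt{\mathfrak s}$.

With $A_j=\operatorname{supp}b(\beta_j)$ for $j=0,1$, define

$$
w_j=\Omega_{A_j}v,\qquad \pi_j=\Omega_{A_j}\Sigma d,\qquad \kappa_j=v^\top\pi_j/\delta,\tag{4}
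$$

and put $\tau^2=\sigma^2(|w_0|_\Sigma^2+|w_0+w_1|_\Sigma^2+|w_1|_\Sigma^2)$. Here $\pi_j$ is the change as seen by a regression on the variables in $A_j$. The profile falls at a rate of about $\kappa_0\delta$ just to the right of zero, and about $\kappa_1\delta$ just to the left.

**Theorem 4.** Let Assumptions 1–4 hold.

(i) If $F(u)\le F(0)-\gamma\delta|u|$ for all $|u|\le1$, then $\delta^2(\tilde\theta-\theta)=O_P(1)$. If also $\delta\to0$ and $(\kappa_0,\kappa_1,\tau)\to(\bar\kappa_0,\bar\kappa_1,\bar\tau)$, then

$$
\delta^2(\tilde\theta-\theta)\Rightarrow\arg\max_y\big\{\bar\tau B(y)-\bar\kappa_0\max(y,0)-\bar\kappa_1\max(-y,0)\big\}.
$$

(ii) If $\limsup(\kappa_0\wedge\kappa_1)\le0$, then $\delta^2|\tilde\theta-\theta|\to\infty$ in probability.

(iii) If $\kappa_0\wedge\kappa_1\le-\gamma$, then $\mathsf P(cH\le|\tilde\theta-\theta|\le CH)\to1$.

(iv) If $\Sigma=I$, then $\delta^2(\tilde\theta-\theta)=O_P(1)$ if and only if $\liminf(\kappa_0\wedge\kappa_1)>0$.

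For $\Sigma=I$, $\kappa_j$ is the share of $\delta^2$ carried by $A_j$. The rate $\delta^{-2}$ is thus attained precisely when a fixed share of the change is visible from each side. In Theorem 2(ii), $\kappa_0=-\varrho^2/(4+\varrho^2)$.

### 3.2 Plateaus

The simplest change of support adds variables and leaves the other coefficients alone. For $\Sigma=I$ it has $\kappa_0=0$.

**Theorem 5.** Let Assumptions 1–3 hold with $\Sigma=I$ and $\lambda^2/\ell\to\infty$. Suppose that

- $d$ vanishes on $S_0$;
- the non-zero entries of $\beta_1$ have modulus at least $2\mu$;
- the entries of $d$ of largest modulus carry a share of $\delta^2$ that is bounded away from zero.

Then, with $H_*=\lambda\sqrt G/(2|d|_\infty)$,

$$
\mathsf P\big(\tilde\theta-\theta\le yH_*\big)\to\frac2\pi\arcsin\sqrt y,\qquad 0\le y\le1 .
$$

The last condition is automatic if $\mathfrak s$ is bounded or if the new coefficients have equal moduli. The left fit ignores the new variables for $H_*$ steps. During that time the detector moves like a random walk without drift.

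The plateau can also affect the estimated number of changes, which refinement cannot correct. The multiscale method MOSEG.MS uses bandwidths $G_1<G_2<\cdots$. At each bandwidth $G$, it accepts every $k$ at which $T_k$ exceeds a threshold $D$ and is maximal within distance $\eta G$. It then counts the *anchors*: the accepted points whose windows do not meet those of any point accepted at a finer bandwidth.

**Proposition 6.** For every integer $N$ there are a fixed $\eta>0$, a sequence of models (1) and tuning parameters such that, for all large $n$, every hypothesis of Theorem 4 of Cho and Owens (2022) holds, and yet MOSEG.MS returns at least $N$ change points with probability at least $0.99$.

That theorem, as stated in the arXiv version, therefore needs a further restriction. Its proof asserts that each change has at most one anchor, but the definition does not exclude overlapping anchors from the same bandwidth. Our example needs a small $\eta$. It says nothing against the recommended value $\eta=1/2$, or against the theorem for a single bandwidth.

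### 3.3 Other sparse estimators

One might hope that refitting, or a folded concave penalty, would remove these effects along with the shrinkage. Such estimators aim at the *strong oracle property* of equalling least squares on the true support with high probability (Fan, Xue and Zou, 2014). That property itself forces the failure.

**Theorem 7.** Let Assumptions 1–3 hold with the nominal value $\lambda=C_\lambda\sqrt\ell$, and let $|d|_\Sigma\le\sigma/2$. In (2), replace the Lasso by any estimator that does not depend on the order of its $G$ observations. For $j=0,1$, suppose that on $G$ observations generated with $\beta_j$, this estimator equals least squares on $S_j$ with probability at least $1-e^{-L}$, where $9\log G\le L=o(\delta^2G)$. Take $A_j=S_j$ in (4), and put $H_L=\lfloor\sigma\sqrt{GL}/(2|d|_\Sigma)\rfloor$.

(i) If $\kappa_0\wedge\kappa_1\le-\gamma$ for a constant $\gamma>0$, then $\mathsf P(|\tilde\theta-\theta|\ge c\gamma H_L)\to1$.

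(ii) If $S_0\subset S_1$ and $(\Sigma d)_{S_0}=0$, for example if $\beta_0=0$, then for $0<y<1$,

$$
\liminf\mathsf P(|\tilde\theta-\theta|\ge yH_L)\ge1-\frac2\pi\arcsin\sqrt y .
$$

The lower bound grows with the reliability $L$ of the variable selection. This is a change point counterpart of the Hodges-type behaviour of sparse estimators described by Leeb and Pötscher (2008).

## 4 A detector that needs no refinement

On a plateau the left fit does not respond to the change, but its subgradient does. Write $b^-=\hat\beta_{k-G,k}$, $b^+=\hat\beta_{k,k+G}$ and $l_t(b)=(Y_t-x_t^\top b)^2$. We propose

$$
W_k=\sum_{t=k-G+1}^{k+G}l_t\Big(\frac{b^-+b^+}2\Big)-\sum_{t=k-G+1}^{k}l_t(b^-)-\sum_{t=k+1}^{k+G}l_t(b^+).\tag{5}
$$

This is a likelihood ratio scan (Yau and Zhao, 2016) in which the average of the two fits replaces the pooled fit, so no further Lasso problem is solved. Let $\bar\Sigma$ be the average of $x_tx_t^\top$ over both windows, and let $\hat z^\pm$ be the subgradients of the $\ell_1$-norm in the two optimality conditions. Expanding the squares gives

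$$
W_k=\frac G2\,|b^+-b^-|_{\bar\Sigma}^2+G\mu\,(b^+-b^-)^\top(\hat z^+-\hat z^-).\tag{6}
$$

Thus $W_k$ is $T_k^2$ measured in the prediction norm, plus a non-negative term involving the subgradients. Let $\hat\theta$ be any maximiser of $W_k$.

**Theorem 8.** Let Assumptions 1 and 2 hold.

(i) On $\mathcal E$, we have $\delta^2|\hat\theta-\theta|\le C\mathfrak s\ell$.

(ii) Under Assumption 3, $\delta^2(\hat\theta-\theta)=O_P(1)$. If also $\delta\to0$, then

$$
\sigma^{-2}|d|_\Sigma^2\,(\hat\theta-\theta)\Rightarrow\arg\max_y\{\sqrt6\,B(y)-|y|\}.
$$

No condition is placed on the supports, on the sizes of individual coefficients or on regularity. The limit is the one that Eichinger and Kirch (2018) obtain for moving sums of a univariate series.

## 5 Conclusions

The Lasso contrast locates a change well when each local fit sees enough of it, with the right sign, through the variables it has already selected. Otherwise its maximiser can be displaced or spread over a plateau, with an error of order $\sqrt G$. The second stage of MOSEG is therefore necessary in general, although the rate proved for it holds without it in the models on which it was tested. The detector (5) removes the need for it on the finest grid.

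Our limit distributions assume independent Gaussian data, and all our results for the Lasso assume a penalty above the noise level. We have not treated the smaller penalties that cross validation may select, or profiles with several nearly tied peaks.

## Appendix A. Comparison with earlier results

The table lists localisation results under Gaussianity. The signal is $\delta^2G$, or $\delta^2$ times the spacing for Xu et al. (2024).

| Estimator and setting | Signal | Error | Source |
|---|---|---|---|
| MOSEG, Stage 1 | $\gtrsim\mathfrak s\lambda^2$ | $O(H)$ | Cho and Owens (2022) |
| MOSEG, Stage 2 | $\gtrsim\mathfrak s\lambda^2$ | $O(\mathfrak s\ell/\delta^2)$ | Cho and Owens (2022) |
| Dynamic programming, refined | $\gg\mathfrak s^2\ell^3$ | $O_P(\delta^{-2})$, limit law | Xu et al. (2024) |
| Stage 1, displaced maximum | $\gtrsim\mathfrak s\lambda^2$ | exact order $H$ | Theorem 2 |
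| Stage 1, (3) with bounded $M$ | $\gtrsim\mathfrak s\lambda^2$ | $O(\mathfrak s\ell/\delta^2)$ | Theorem 3 |
| Stage 1, cusp | $\gg\mathfrak s^2\ell^2\lambda^2$ | $O_P(\delta^{-2})$, limit law | Theorem 4 |
| Stage 1, plateau | $\gg\mathfrak s^2\ell^2\lambda^2$ | arcsine law on $[0,H_*]$ | Theorem 5 |
| Maximiser of $W_k$ | $\gtrsim\mathfrak s\lambda^2$ | $O(\mathfrak s\ell/\delta^2)$ | Theorem 8(i) |
| Maximiser of $W_k$ | $\gg\mathfrak s^2\ell^2\lambda^2$ | $O_P(\delta^{-2})$, limit law | Theorem 8(ii) |

Both earlier papers permit heavier tails than we do, and the limit law of Xu et al. (2024) permits dependence.

Two other failures of penalised change point methods are known. Rojas and Wahlberg (2014) show that the fused Lasso can be inconsistent when successive changes have the same direction; there the penalty acts on differences over time. Qian et al. (2024) show that overfitted local models can mislead in-sample loss criteria. The effects found here occur for a single change, with local fits that are uniformly accurate.

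## Appendix B. Proofs

Assumptions 1 and 2 are in force throughout. We call a vector *sparse* if it has at most $C\mathfrak s$ non-zero entries. Put $\alpha=\sqrt{\mathfrak s\ell/G}$ and $\nu=\sqrt{(\mathfrak s+\log n)/G}$. Then

$$
\nu\le2\alpha,\qquad \alpha=\psi\delta\sqrt\ell/\lambda\le\psi\delta=2\sqrt{\mathfrak s}\mu\le C\psi .
$$

A *window* is a set of $G$ consecutive indices. For a given window, let $\bar\beta$ be the average of the regression parameter over it, and let

$$
\hat\Sigma=G^{-1}\sum x_tx_t^\top,\qquad g(b)=G^{-1}\sum x_t(Y_t-x_t^\top b).
$$

A Lasso solution $\hat b$ satisfies $g(\hat b)=\mu\hat z$ with $\hat z\in\partial|\hat b|_1$. The noiseless fit of the window is $b(\bar\beta)$, and $\zeta=g(b(\bar\beta))-\mu z(\bar\beta)$ has mean zero. We repeatedly use *monotonicity*: if $z\in\partial|b|_1$ and $z'\in\partial|b'|_1$, then $(z_i-z_i')(b_i-b_i')\ge0$ for every $i$.

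### B.1 Supporting lemmas for a single window

**Lemma B.1.** For $\beta$ on the segment $[\beta_0,\beta_1]$, we have $|b(\beta)-\beta|_2\le C\psi\delta$. The set $\mathcal N=\{i:|z_i(\beta)|\ge1/2\}$ contains the support of $b(\beta)$, and $|\mathcal N|\le C\mathfrak s$. The profile $F$ is $C\delta$-Lipschitz, and $|F(u)-(1-|u|)_+\delta|\le C\psi\delta$.

*Proof.* Write $b=b(\beta)$ and $z=z(\beta)$. Since $\beta$ has at most $2\mathfrak s$ non-zero entries,

$$
\omega|\beta-b|_2^2\le\mu z^\top(\beta-b)\le\mu(|\beta|_1-|b|_1)\le\mu\sqrt{2\mathfrak s}\,|\beta-b|_2 .
$$

This bounds $|\beta-b|_2$ and gives $|z|_2\le\bar\omega\sqrt{2\mathfrak s}/\omega$, which bounds $|\mathcal N|$. Monotonicity gives $|b(\beta)-b(\beta')|_\Sigma\le|\beta-\beta'|_\Sigma$. The claims about $F$ follow. ∎

We embed $\mathbb R^p$ in $\mathbb R^{p+1}$, with coordinate vectors $e_i$. Put $|a|_*=|a|_2+|a|_1/\sqrt{\mathfrak s}$, so that $|a|_*\le C|a|_2$ for sparse $a$. For an interval $I$, put $\Gamma_I=\sum_{t\in I}(Z_tZ_t^\top-\mathsf EZ_tZ_t^\top)$. Let $\mathcal V$ be the deterministic set consisting of

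- all the $e_i$, and $d$;
- the vectors $\beta_j-b(\bar\beta)$, for $j=0,1$ and all windows;
- the vectors $\Omega_Ae_i$, $\Omega_A\Sigma e_i$ and $\Omega_Av$, for $i\le p$, where $A$ is $S_0$, $S_1$ or the support of the noiseless fit of a window.

It has $O((p\vee n)^2)$ elements.

**Lemma B.2.** With probability at least $1-C/n$, the following hold for all intervals $I\subset\{1,\dots,n\}$ and all windows.

(a) $|a^\top\Gamma_Ia'|\le C(\sqrt{|I|\mathfrak s\ell}+\mathfrak s\ell)\,|a|_*|a'|_*$ for all $a,a'$.

(b) $|a^\top\Gamma_Ia'|\le C(\sqrt{|I|\ell}+\ell)\,|a|_2|a'|_2$ for all $a,a'\in\mathcal V$.

(c) $|\zeta_{\mathcal N}|_2\le C\nu$, and $|a^\top\zeta|\le C\sqrt{\ell/G}\,|a|_2$ for all $a\in\mathcal V$.

*Proof.* Fix unit vectors $a,a'$. The linear map from the innovations to $(a^\top Z_t)_{t\in I}$ has operator norm at most $\Xi$. Hence $\sum_{t\in I}(a^\top Z_t)(a'^\top Z_t)$ is a quadratic form in the innovations whose matrix has operator norm at most $\Xi^2$ and Frobenius norm at most $\Xi^2\sqrt{|I|}$. Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to finite truncations and pass to the limit. This gives

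$$
\mathsf P\big\{|a^\top\Gamma_Ia'|>C(\sqrt{|I|x}+x)\big\}\le2e^{-x},\qquad x>0.\tag{B.1}
$$

Taking $x=C\ell$ and a union bound proves (b).

Taking $x=C\mathfrak s\ell$ and a union bound over supports and $1/4$-nets proves (a) for vectors with at most $\mathfrak s$ non-zero entries, with $|\cdot|_2$ in place of $|\cdot|_*$. For a general $a$, sort its entries by modulus and split them into groups of $\mathfrak s$. The Euclidean norms of the groups sum to at most $|a|_*$, which proves (a).

Finally, $G\zeta$ consists of the first $p$ entries of $\sum_{j=0,1}\Gamma_{I^{(j)}}(\beta_j-b(\bar\beta)+e_{p+1})$, where $I^{(j)}$ is the part of the window in regime $j$. The vectors in brackets have bounded norm, so (b) gives the second claim of (c). The first follows from (B.1) with $x=C(\mathfrak s+\log n)$ and a $1/2$-net of the unit sphere of $\mathbb R^{\mathcal N}$. ∎

We take $\mathcal E$ to be this event and work on it from now on. By (a), every window satisfies

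$$
|a^\top(\hat\Sigma-\Sigma)a'|\le C\alpha|a|_*|a'|_*,\qquad\text{and}\qquad a^\top\hat\Sigma a\ge\tfrac\omega2|a|_2^2\ \text{ whenever }|a|_*\le C|a|_2.\tag{B.2}
$$

**Lemma B.3.** In every window, every Lasso solution $\hat b$ is sparse and satisfies $|\hat b-b(\bar\beta)|_2\le C\nu$. In particular, $|\hat b-\bar\beta|_2\le C\psi\delta$.

*Proof.* Write $b=b(\bar\beta)$, $z=z(\bar\beta)$ and $e=\hat b-b$. Subtracting the two optimality conditions gives

$$
\hat\Sigma e+\mu(\hat z-z)=\zeta.\tag{B.3}
$$

For $i\notin\mathcal N$ we have $(\hat z_i-z_i)e_i\ge|e_i|/2$. Also $|\zeta|_\infty\le\mu/4$ when $C_\lambda$ is large. Multiplying (B.3) by $e$ therefore gives

$$
e^\top\hat\Sigma e+\tfrac\mu4|e_{\mathcal N^c}|_1\le|\zeta_{\mathcal N}|_2|e|_2\le\tfrac\mu4\sqrt{|\mathcal N|}\,|e|_2 .
$$

Hence $|e|_*\le C|e|_2$, and (B.2) yields $|e|_2\le2|\zeta_{\mathcal N}|_2/\omega\le C\nu$.

Let $J=\operatorname{supp}(\hat b)\setminus\mathcal N$. For $i\in J$, (B.3) gives $|(\hat\Sigma e)_i|\ge\mu/4$. Multiply $\hat\Sigma e$ by its sign vector on $J$, and use (B.2) with $|e|_2\le C\sqrt{\mathfrak s}\mu$. This gives $|J|/4\le C\sqrt{\mathfrak s|J|}+C\alpha|J|$, so $|J|\le C\mathfrak s$. ∎

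**Lemma B.4.** Suppose that $\lambda^2/\ell\to\infty$ and $\mathfrak s^2\ell\le G$. The following hold for large $n$, uniformly over windows.

(a) If $\bar\beta$ is $\gamma$-regular for a constant $\gamma>0$, then $\hat b$ has the support and signs of $b(\bar\beta)$.

(b) If $\Sigma=I$, then $|\hat b-b(\bar\beta)|_\infty=o(\mu)$ and $|\hat z-z(\bar\beta)|_\infty=o(1)$.

*Proof.* Note that $\alpha^2\le\sqrt{\ell/G}=o(\mu)$. Write $b=b(\bar\beta)$ and $z=z(\bar\beta)$.

(a) We use the primal–dual witness construction of Wainwright (2009). Let $A=\operatorname{supp}b$, define $\hat\Omega_A$ from $\hat\Sigma$ as $\Omega_A$ is defined from $\Sigma$, and put $e=\hat\Omega_A\zeta$. By (B.2) and Lemma B.2(c),

$$
|e-\Omega_A\zeta|_2+|(\hat\Sigma-\Sigma)e|_\infty\le C\alpha^2,\qquad |\zeta|_\infty+|\Omega_A\zeta|_\infty+|\Sigma\Omega_A\zeta|_\infty\le C\sqrt{\ell/G}.
$$

So $b+e$ has the signs of $b$. The vector $g(b+e)=\mu z+\zeta-\hat\Sigma e$ equals $\mu z$ on $A$, and its other entries have modulus below $\mu$. Thus $b+e$ is a Lasso solution. All solutions share the same value of $g$, so they are supported in $A$. Since $\hat\Sigma_{AA}$ is invertible, the solution is unique.

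(b) With $e=\hat b-b$, (B.3) reads $e+\mu(\hat z-z)=\zeta-(\hat\Sigma-I)e$. The entries on the right are $O(\sqrt{\ell/G}+\alpha^2)=o(\mu)$. By monotonicity, the two terms on the left cannot cancel in any coordinate. ∎

### B.2 Supporting lemmas for moving windows

At $k=\theta+h$, denote the left and right fits by $b_h^-$ and $b_h^+$, and define $g_h^\pm$, $\hat\Sigma_h^\pm$ and $\hat z_h^\pm$ likewise. Put

$$
u=h/G,\qquad \Delta_h=b_h^+-b_h^-,\qquad X_h=G(|\Delta_h|_2-|\Delta_0|_2)=\sqrt{2G}\,(T_{\theta+h}-T_\theta).
$$

We argue for $1\le h\le G$. Negative $h$ follow by reversing time and exchanging the regimes, which leaves the bounds of Lemma B.2 unchanged.

Moving the windows by $h$ involves the blocks

$$
I_1=(\theta-G,\theta-G+h],\qquad I_2=(\theta,\theta+h],\qquad I_3=(\theta+G,\theta+G+h].
$$

Let $r_i(b)$ be $\sum_{t\in I_i}x_t(Y_t-x_t^\top b)$ minus its expectation for fixed $b$. For all $b$ and $b'$,

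$$
\begin{aligned}
G\hat\Sigma_h^-(b'-b)+G\{g_h^-(b')-g_0^-(b)\}&=h\Sigma d+r_2(b)-r_1(b),\\
G\hat\Sigma_h^+(b'-b)+G\{g_h^+(b')-g_0^+(b)\}&=r_3(b)-r_2(b).
\end{aligned}\tag{B.4}
$$

Put $R_h=\sqrt{h\mathfrak s\ell}+\mathfrak s\ell$. Under Assumption 3, which gives $\ell\sqrt{\mathfrak s}\,\psi\to0$, let $R_h$ instead be the minimum of this and $\ell\sqrt{\mathfrak sh}$. Then $R_h\le C\psi\delta G$ in both cases, and $\psi R_h=o(\sqrt h)$ under Assumption 3. Also,

$$
R_h\le CK^{-1/2}h\delta\quad\text{if }h\ge K\mathfrak s\ell/\delta^2\text{ and }K\ge1.\tag{B.5}
$$

**Lemma B.5.** If $w$ and $b$ are sparse and $b$ is within $C\psi\delta$ of the segment $[\beta_0,\beta_1]$, then $|w^\top r_i(b)|\le CR_h|w|_2$. The Lasso fits satisfy

$$
G|b_h^--b_0^-|_2\le C(h\delta+R_h),\qquad G|b_h^+-b_0^+|_2\le CR_h .
$$

*Proof.* On $I_i$ we can write $Y_t-x_t^\top b=\varepsilon_t+s\,x_t^\top d+x_t^\top e$, where $|s|\le1$, $e$ is sparse and $|e|_2\le C\psi\delta$. Lemma B.2(a) gives the first claim for the first value of $R_h$.

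For the second value, apply Lemma B.2(b) coordinatewise to the first two terms, with $|w|_1\le C\sqrt{\mathfrak s}|w|_2$ and $\sqrt{h\ell}+\ell\le2\ell\sqrt h$. By (a), the third term contributes at most $C\mathfrak s\ell\sqrt h\,\psi|w|_2$, and $\sqrt{\mathfrak s}\psi\le1$.

Next take $(b,b')=(b_0^\pm,b_h^\pm)$ in (B.4) and multiply by $b'-b$. The term in braces is $\mu(\hat z_h^\pm-\hat z_0^\pm)$, so its contribution is non-negative. The remaining claims follow from (B.2) and the first claim. ∎

The next lemma applies to any fits with fixed supports.

**Lemma B.6.** Let Assumption 3 hold, let $N=o(G)$, and let $A_j$ be $\operatorname{supp}b(\beta_j)$ or $S_j$. For $0\le h\le N$, suppose that

- $b_h^-$ is supported in $A_0$, and $b_h^+$ in $A_1$;
- $g_h^-(b_h^-)_{A_0}$ and $g_h^+(b_h^+)_{A_1}$ do not depend on $h$;
- $|b_0^--\beta_0|_2+|b_0^+-\beta_1|_2\le C\psi\delta$.

Then, uniformly over $0\le h\le N$,

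$$
X_h=-\kappa_0\delta h+U_h+o(1)\big(h|\pi_0|_2+\sqrt h\big),\tag{B.6}
$$

where $U_h=w_1^\top\{r_3(\beta_1)-r_2(\beta_1)\}-w_0^\top\{r_2(\beta_0)-r_1(\beta_0)\}$. The analogous statement holds for $-N\le h\le0$, with $|h|$, $\kappa_1$ and $\pi_1$.

*Proof.* Put $r^-=r_2(b_0^-)-r_1(b_0^-)$ and $r^+=r_3(b_0^+)-r_2(b_0^+)$. The vectors $\Sigma d$ and $\Sigma\pi_0$ agree on $A_0$. Restricting (B.4) to $A_0$ and $A_1$ therefore gives

$$
G(b_h^--b_0^-)=\hat\Omega^-(h\Sigma\pi_0+r^-),\qquad G(b_h^+-b_0^+)=\hat\Omega^+r^+ .
$$

Here $\hat\Omega^-$ and $\hat\Omega^+$ are the sample versions of $\Omega_{A_0}$ and $\Omega_{A_1}$, and by (B.2) they are within $C\alpha$ of these in operator norm. Lemma B.5 now gives $|\Delta_h-d|_2\le C\chi\delta$, where $\chi=\psi+u|\pi_0|_2/\delta$.

We have $X_h=G\bar v^\top(\Delta_h-\Delta_0)$ with $\bar v=(\Delta_h+\Delta_0)/(|\Delta_h|_2+|\Delta_0|_2)$, and $|\bar v-v|_2\le C\chi$. So $\hat\Omega^-\bar v-w_0$ and $\hat\Omega^+\bar v-w_1$ are sparse and have norm at most $C\chi$. Since $w_0^\top\Sigma\pi_0=\kappa_0\delta$, it follows that

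$$
X_h=-\kappa_0\delta h+w_1^\top r^+-w_0^\top r^-+O\{\chi(h|\pi_0|_2+R_h)\}.
$$

The last term is $o(1)(h|\pi_0|_2+\sqrt h)$, because $\chi=o(1)$, $\psi R_h=o(\sqrt h)$ and $uR_h/\delta\le C\psi h$. By Lemma B.2(b), replacing $b_0^-$ and $b_0^+$ by $\beta_0$ and $\beta_1$ in $r^-$ and $r^+$ costs at most

$$
C\ell\sqrt h\,\big(|b_0^--\beta_0|_1+|b_0^+-\beta_1|_1\big)\le C\ell\sqrt{\mathfrak sh}\,\psi\delta=o(\sqrt h).\qquad∎
$$

In each direction, $U_h$ is a random walk with i.i.d. centred steps, and the two directions are independent for $|h|\le G/2$. The steps have bounded fourth moments and variance between $\tau^2$ and $\tau^2+C\delta^2$. Moreover $\tau\ge c$, since the part of $v$ outside $A_0\cup A_1$ has norm $O(\psi)$. Donsker's theorem for triangular arrays therefore applies. For any constant $c>0$, the Hájek–Rényi and Kolmogorov inequalities give

$$
\lim_{K\to\infty}\sup_n\mathsf P\big(U_h+\sqrt{|h|}\ge c\delta|h|\text{ for some }|h|\ge K/\delta^2\big)=0,\tag{B.7}
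$$

$$
\sup_h\big(U_h+\sqrt{|h|}-c\delta|h|\big)=O_P(1/\delta).\tag{B.8}
$$

We also use the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2): if processes converge weakly on compact sets to a continuous process with a unique maximiser, then tight sequences of maximisers converge weakly to that maximiser.

### B.3 Proofs of Theorems 1 and 2

At $k=\theta+uG$, the distance between the noiseless fits of the two windows is $F(u)$. Theorem 1 thus follows from Lemmas B.2 and B.3.

Put $\tilde u=(\tilde\theta-\theta)/G$. Rounding a maximiser of $F$ to the grid costs at most $C\delta/G\le C\nu$, so Theorem 1 gives

$$
F(\tilde u)\ge\max_uF(u)-C\nu.\tag{B.9}
$$

(i) By Lemma B.1, (B.9) implies $|\tilde u|\le C\psi$. Under the additional conditions, $C\nu\le\gamma\psi\delta/2$, so $F(\tilde u)\ge F(0)+\gamma\psi\delta/2$. Since $F$ is $C\delta$-Lipschitz, $|\tilde u|\ge c\gamma\psi$.

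(ii) We have $\delta^2=a^2(\mathfrak s/2)(1+\varrho^2/4)$. Put $u_*=\mu/\{a(1+\varrho)\}$, which equals $c_\varrho\psi$ and is at most $1/8$. On each block,

$$
b(\beta_0+ud)=\begin{cases}\big(a(1+u\varrho/2)-\mu,\ 0\big),&0\le u\le u_*,\\ \beta_0+ud-au_*(1,1),&u_*\le u\le1.\end{cases}
$$

Indeed, in the first case $z_1=1$ and $z_2=\varrho+ua(1-\varrho^2)/\mu\in[0,1]$, and in the second $z=(1,1)$. Hence $F(u)=(1-u)\delta$ on $[u_*,1]$, while on $[-1/2,u_*]$,

$$
F(u)^2=\frac{a^2\mathfrak s}2\Big\{\frac{\varrho^2}4(1-2u_*+u)^2+\big(1-u_*+\min(u,0)\big)^2\Big\}.
$$

On the latter interval $F$ increases with slope at least $c\varrho^2\delta$. For $u\le-1/2$, Lemma B.1 gives $F(u)\le5\delta/8$, whereas $F(u_*)\ge7\delta/8$. Thus $F(u)\le F(u_*)-c\varrho^2\delta|u-u_*|$ on $[-1,1]$. By (B.9), $|\tilde u-u_*|\le C\nu/\delta$. Dividing by $\psi$ proves the claim. ∎

### B.4 Proof of Theorem 3

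By Theorem 2(i), it suffices to show that $|\Delta_h|_2<|\Delta_0|_2$ for $K\mathfrak s\ell/\delta^2\le h\le CH$, where $K$ is a large constant. In this range $uM\le1$. Define

$$
d_i'=\operatorname{sign}(d_i)\min\big(|d_i|,\,M|b_{0,i}^-|\big).
$$

By (3), $|d-d'|_2\le M|b_0^--\beta_0|_2\le CM\psi\delta$. Since $u|d_i'|\le|b_{0,i}^-|$, the vector $\hat z_0^-$ is also a subgradient of the $\ell_1$-norm at $b_0^-+ud'$.

With $e=b_h^--b_0^--ud'$, (B.4) becomes

$$
\hat\Sigma_h^-e+\mu(\hat z_h^--\hat z_0^-)=u\Sigma(d-d')-u(\hat\Sigma_h^--\Sigma)d'+\{r_2(b_0^-)-r_1(b_0^-)\}/G .
$$

Multiply by the sparse vector $e$. Monotonicity, (B.2), Lemma B.5 and (B.5) give $|e|_2\le Cu\delta(M\psi+K^{-1/2})$.

We also have $|b_h^+-b_0^+|_2\le Cu\delta K^{-1/2}$ and $|\Delta_0-d|_2\le C\psi\delta$. Therefore

$$
|\Delta_h-(1-u)\Delta_0|_2\le Cu\delta(M\psi+K^{-1/2})<u|\Delta_0|_2
$$

for small $c_0$ and large $K$. This implies $|\Delta_h|_2<|\Delta_0|_2$. ∎

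### B.5 Proof of Theorem 4

By continuity, the support and signs of the noiseless fit are constant along each of the two segments in Assumption 4. Lemma B.4(a) then shows that (B.6) holds for the Lasso with $N=\gamma H$. Note that $\delta^2H=\mathfrak s\lambda^2/\psi\to\infty$.

For $0\le u\le\gamma\psi$, the optimality conditions give $b(\beta_0+ud)=b(\beta_0)+u\pi_0$ and $b(\beta_1-ud)=b(\beta_1)-u\pi_1$. The direction of the noiseless contrast is within $C\psi$ of $v$ on this range. Hence

$$
F(u)-F(0)=-\{\kappa_0+O(\psi)\}\delta u,\qquad F(-u)-F(0)=-\{\kappa_1+O(\psi)\}\delta u.\tag{B.10}
$$

(i) For $|k-\theta|\ge\gamma H$, Theorem 1 gives

$$
T_k-T_\theta\le-\gamma^2\sqrt{\mathfrak s/2}\,\lambda+C\sqrt{\mathfrak s\ell},
$$

which is negative for large $n$. By (B.10), $\kappa_j\ge\gamma-o(1)$. So (B.6) gives $X_h\le U_h+\sqrt{|h|}-\gamma\delta|h|/2$ for $|h|\le\gamma H$, and (B.7) proves tightness. If $\delta\to0$, then by (B.6) and Donsker's theorem, $\delta X_{\lfloor y/\delta^2\rfloor}$ converges on compact sets to the stated process. The argmax theorem completes the proof.

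(ii) By symmetry and passing to subsequences, assume that $\limsup\kappa_0\le0$. For fixed $K$, (B.6) gives $\max_{|h|\le K/\delta^2}\delta X_h=O_P(1)$. If $K_n\to\infty$ slowly enough, it also gives

$$
\max_{0\le h\le K_n/\delta^2}\delta X_h\ge\max_{0\le h\le K_n/\delta^2}\delta U_h-o(1).
$$

The right side tends to infinity in probability, by Donsker's theorem. Hence $\mathsf P(\delta^2|\tilde\theta-\theta|\le K)\to0$.

(iii) By (B.10), $\max F\ge F(0)+\gamma^2\psi\delta/2$ for large $n$, so Theorem 2(i) applies.

(iv) Necessity follows from (ii) along a subsequence. For sufficiency, note that $b(\cdot)$ is coordinatewise soft thresholding, so $F$ is non-increasing in $|u|$ on each side of zero. Together with (B.10), this gives $F(u)\le F(0)-c\delta|u|$ for $|u|\le C'\psi$, for any constant $C'$ and some $c>0$ depending on it. If $C'$ is large, Lemma B.1 gives $F(u)\le F(0)-\delta|u|/2$ for $C'\psi\le|u|\le1$. So (i) applies after decreasing $\gamma$. ∎

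### B.6 Proof of Theorem 5

Let $J=\operatorname{supp}d$. Here $A_j=S_j$, $\pi_0=w_0=0$, $\pi_1=d$ and $\kappa_1=1$. Also $H_*=G\mu/|d|_\infty\le H/2$ and $\delta^2H_*\ge\delta\lambda\sqrt G/2\to\infty$. By Theorem 2(i), we need only consider $|h|\le CH=o(G)$.

*The fits.* By Lemma B.4(b), all right fits have the support and signs of $\beta_1$. For $h\le0$, the left fits have the support and signs of $\beta_0$. For $h\ge0$, the left fits are supported in $S_1$, have the signs of $\beta_0$ on $S_0$, and satisfy

$$
b_{h,i}^-d_i\ge0,\qquad |b_{h,i}^-|=(u|d_i|-\mu)_++o(\mu),\qquad i\in J.\tag{B.11}
$$

For any fixed $\varsigma\in(0,1)$ and large $n$, they vanish on $J$ when $h\le(1-\varsigma)H_*$, because then $|z_i|\le1-\varsigma$ on $J$.

*Negative $h$.* By (B.6) and (B.8), $\sup_{h\le0}X_h=O_P(1/\delta)=o_P(\sqrt{H_*})$.

*Positive $h$.* Let $\check b_h$ be the vector supported in $S_0$ with $g_h^-(\check b_h)_{S_0}=\mu\operatorname{sign}(\beta_0)_{S_0}$. Put $e=b_h^--\check b_h$ and $\check\Delta_h=b_h^+-\check b_h=\Delta_h+e$. Lemma B.6 applies to $(\check b_h,b_h^+)$ and gives

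$$
G(|\check\Delta_h|_2-|\Delta_0|_2)=U_h+o(\sqrt h).
$$

Since $(\hat\Sigma_h^-e)_{S_0}=0$, (B.2) gives $|e_{S_0}|_2\le C\alpha|e_J|_2$. The two noiseless fits agree on $S_0$, so $|(\Delta_h)_{S_0}|_2\le C\alpha$. For $i\in J$, (B.11) gives $|e_i|=o(|d_i|)$. Hence $2b_{h,i}^+-e_i$ has the sign of $d_i$ and modulus at least $|d_i|/2$. Using $\alpha^2=o(\mu)$, we obtain

$$
|\Delta_h|_2^2-|\check\Delta_h|_2^2=-2e^\top\Delta_h-|e|_2^2\le-\tfrac12\sum_{i\in J}|d_i||e_i|+C\alpha^2|e_J|_2\le-\tfrac14\sum_{i\in J}|d_i||e_i|.
$$

Keep only the indices with $|d_i|=|d|_\infty$, of which there are at least $c\delta^2/|d|_\infty^2$. Apply (B.11) and $|\Delta_h|_2+|\check\Delta_h|_2\le3\delta$. This yields

$$
X_h\le U_h+o(\sqrt h)-c\delta\big(h-H_*-o(H_*)\big)_+.\tag{B.12}
$$

For $h\le(1-\varsigma)H_*$ we have $e=0$, so there $X_h=U_h+o(\sqrt h)$.

*Conclusion.* For $h\ge(1+\varsigma)H_*$, the term subtracted in (B.12) is at least a constant multiple of $\delta h$. By (B.7), no maximiser lies there with probability tending to one.

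On $[0,1+\varsigma]$, the process $U_{\lfloor yH_*\rfloor}/\sqrt{2\sigma^2H_*}$ converges weakly to $B$, and by Skorokhod representation we may take the convergence to be almost sure and uniform. Suppose that the maximiser of $B$ on $[0,1+\varsigma]$ lies in $(0,1-\varsigma)$. It is then the unique maximiser on $[0,1]$ and has a positive value. The bounds above force $(\tilde\theta-\theta)/H_*$ to converge to it in probability. This case has probability tending to one as $\varsigma\to0$. By Lévy's arcsine law, the maximiser of $B$ on $[0,1]$ has the stated distribution. ∎

### B.7 Proof of Proposition 6

Take independent standard Gaussian regressors and errors, with $p=n$, $\theta=\lfloor n/2\rfloor$, $\beta_0=0$ and $\beta_1=\delta e_1$. Choose

$$
G=G_1=\lfloor\sqrt n\rfloor,\qquad\lambda=\log n,\qquad\delta=K\lambda/\sqrt G,\qquad D=100\lambda,
$$

with $K=\max(200,1/c_0)$ and grid parameter $r=1/G_1$.

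By Proposition 2 of Cho and Owens (2022), their deviation and restricted eigenvalue assumptions hold, with their constant $\omega$ equal to $1/2$. The remaining hypotheses of their Theorem 4 are that $\delta$ is bounded, that $\lambda^2$, $G_1$ and $\delta^2\theta$ exceed constant multiples of $\ell$, that $\eta\in(4r,1]$, and that $96\lambda<D<\eta\delta\sqrt\theta/2$. All hold for any fixed $\eta\in(0,1]$ and large $n$.

Here $H_*=G/(2K)$. By Lemma B.4(b), for $0\le h\le H_*/2$ the left fit is zero, and the right fit is $m_he_1$ with $m_h=\delta-\mu+o(\mu)$. So $T_{\theta+h}=\sqrt{G/2}\,m_h>D$ on this range. By (B.4),

$$
G(\hat\Sigma_h^+)_{11}(m_h-m_0)=\Big(\sum_{t\in I_3}-\sum_{t\in I_2}\Big)\big\{x_{t1}\varepsilon_t+(\delta-m_0)x_{t1}^2\big\}.
$$

Since $(\hat\Sigma_h^+)_{11}\to1$ uniformly and $\delta-m_0\to0$, the process $X_{\lfloor yH_*\rfloor}/\sqrt{2H_*}$ converges weakly to $B$ on $[0,1/2]$.

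Divide $[0,1/2]$ into $N$ equal intervals. Almost surely, $B$ has a unique and interior maximiser on each. Choose $\eta'>0$ so that, with probability above $0.99$, all these maximisers are further than $2\eta'$ from the endpoints. Put $\eta=\eta'/(2K)$, so that $\eta G=\eta'H_*$.

For large $n$, with probability at least $0.99$, the maximiser of $T_k$ on each corresponding interval is then maximal within distance $\eta G$. These $N$ points are accepted at the finest bandwidth, so all of them are anchors. ∎

### B.8 Proof of Theorem 7

Let $P_j$ be the law of one observation under $\beta_j$. Their chi-squared divergence, in either direction, is

$$
\chi^2=\mathsf E\exp\{(x_t^\top d)^2/\sigma^2\}-1=(1-2|d|_\Sigma^2/\sigma^2)^{-1/2}-1\le2|d|_\Sigma^2/\sigma^2 .
$$

Let $\mathcal B$ be the event that the estimator differs from least squares on $S_0$. It is invariant under reordering the observations. For $0\le h\le H_L$, put $Q=(1-u)P_0+uP_1$. A $\operatorname{Bin}(G,u)$ variable equals its mode $h$ with probability at least $1/(G+1)$. By invariance and the Cauchy–Schwarz inequality,

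$$
(P_0^{\otimes(G-h)}\otimes P_1^{\otimes h})(\mathcal B)\le(G+1)\,Q^{\otimes G}(\mathcal B)\le(G+1)(1+u^2\chi^2)^{G/2}e^{-L/2}\le(G+1)e^{-L/4}.
$$

The same bound holds with the regimes exchanged. A union bound over $O(G)$ windows shows that, with probability tending to one, the left and right fits equal least squares on $S_0$ and $S_1$ for all $|h|\le H_L$.

At $h=0$ these fits have error at most $C\alpha$, by Lemma B.2(a). So (B.6) holds with $N=H_L=o(G)$. Note that $\delta^2H_L\to\infty$.

(i) Say $\kappa_0\le-\gamma$. Then $X_{H_L}\ge\{\gamma-o_P(1)\}\delta H_L$. On the other hand, $X_h\le C\delta|h|+o_P(\delta H_L)$ uniformly over $|h|\le H_L$. So with probability tending to one, no maximiser has $|h|<c\gamma H_L$.

(ii) Here $\pi_0=0$ and $\pi_1=d$. Thus $X_h=U_h+o(\sqrt{H_L})$ for $0\le h\le H_L$, and (B.8) gives $\sup_{-H_L\le h\le0}X_h=o_P(\sqrt{H_L})$. Any maximiser over $|h|\le H_L$, divided by $H_L$, therefore converges to the arcsine law. If $|\tilde\theta-\theta|<yH_L$, then $\tilde\theta-\theta$ is such a maximiser, which proves the claim. ∎

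### B.9 Proof of Theorem 8

The second term of (6) is at most $2G\mu|b^+-b^-|_1\le CG\psi\delta^2$. By (B.2) and Lemma B.3, for every $k=\theta+uG$,

$$
W_k=\tfrac G2(1-|u|)_+^2\,|d|_\Sigma^2+O(G\psi\delta^2).
$$

Hence $|\hat\theta-\theta|\le CH$, and we may assume that $0<u\le C\psi$.

Let $\Lambda_h(a,b)$ be the right side of (5) at $k=\theta+h$, with $(a,b)$ in place of $(b^-,b^+)$. Write $m=(a+b)/2$. We first move the fits and then the windows.

*Moving the fits.* The gradients of $\Lambda_h$ in $a$ and $b$ are

$$
G\{2g_h^-(a)-g_h^-(m)-g_h^+(m)\}\quad\text{and}\quad G\{2g_h^+(b)-g_h^-(m)-g_h^+(m)\}.
$$

On the segment from $(b_0^-,b_0^+)$ to $(b_h^-,b_h^+)$, the vectors $a$ and $b$ are sparse and within $C\psi\delta$ of $\beta_0$ and $\beta_1$. By Lemma B.2(a), each $g(\cdot)$ above equals $\Sigma(\bar\beta-\cdot)$ up to $O(\alpha)$ in sparse unit directions. So both gradients are $O(G\psi\delta)$ in such directions. By Lemma B.5,

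$$
|\Lambda_h(b_h^-,b_h^+)-\Lambda_h(b_0^-,b_0^+)|\le C\psi\delta(h\delta+R_h).
$$

*Moving the windows.* For fixed $(a,b)$,

$$
(\Lambda_h-\Lambda_0)(a,b)=\sum_{I_1}\{l_t(a)-l_t(m)\}+\sum_{I_2}\{l_t(b)-l_t(a)\}+\sum_{I_3}\{l_t(m)-l_t(b)\}.
$$

Between $(\beta_0,\beta_1)$ and $(b_0^-,b_0^+)$, Lemma B.5 shows that the gradient of this function is $O(h\delta+R_h)$ in sparse unit directions. With $y_t=x_t^\top d$, its value at $(\beta_0,\beta_1)$ is

$$
V_h=\sum_{I_1}\big(\varepsilon_ty_t-y_t^2/4\big)-\sum_{I_2}\big(2\varepsilon_ty_t+y_t^2\big)+\sum_{I_3}\big(\varepsilon_ty_t+y_t^2/4\big).
$$

Combining the two steps gives

$$
|W_{\theta+h}-W_\theta-V_h|\le C\psi\delta(h\delta+R_h).\tag{B.13}
$$

(i) We have $\mathsf EV_h=-h|d|_\Sigma^2$, and Lemma B.5 gives $|V_h-\mathsf EV_h|\le C\delta R_h$. By (B.5) and (B.13), for $h\ge K\mathfrak s\ell/\delta^2$,

$$
W_{\theta+h}-W_\theta\le-h\delta^2\big(\omega-C\psi-CK^{-1/2}\big).
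$$

This is negative for small $c_0$ and large $K$.

(ii) Under Assumption 3, the right side of (B.13) is $o(1)(h\delta^2+\delta\sqrt h)$. The process $(V_h-\mathsf EV_h)/\delta$ is a random walk whose i.i.d. centred steps have bounded fourth moments and variance

$$
\big(6\sigma^2|d|_\Sigma^2+\tfrac94|d|_\Sigma^4\big)/\delta^2 .
$$

The walk for negative $h$ is an independent copy on the range considered. The bound (B.7) holds for these walks and proves tightness.

If $\delta\to0$, put $h=\lfloor y\sigma^2/|d|_\Sigma^2\rfloor$. By Donsker's theorem, $(W_{\theta+h}-W_\theta)/\sigma^2$ converges on compact sets to $\sqrt6\,B(y)-|y|$. The argmax theorem completes the proof. ∎
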